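# Characterizing the digraphs of min-rank $k$ less than their order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrne and Calderini showed that, over a sufficiently large field, a digraph of order $n$ has min-rank $n-1$ exactly when its smallest feedback vertex set has one vertex. We give a characterization by feedback vertex sets for every $k$ and every field. A digraph has min-rank at least $n-k$ if and only if it has a feedback vertex set $Z$ of size at most $f(k)$ such that eliminating all other vertices leaves a digraph of min-rank at least $|Z|-k$. The function $f$ is computable, although we give no useful estimate for it. Neither $f$ nor the choice of $Z$ depends on the field, and for each fixed $k$ the set $Z$ can be found in quadratic time.

## I. Introduction

In the index coding with side information (ICSI) problem of Birk and Kol [2], a sender broadcasts to $n$ receivers, each of which wants one packet and knows some of the others. An instance is described by a digraph $G$, and the least length of a scalar linear index code is the min-rank of $G$ [1]. This parameter is NP-hard to compute [15], which has led to the study of the instances where it is close to $n$.

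Dau, Skachek and Chee [7] described the undirected graphs of min-rank $n-1$ and $n-2$. Byrne and Calderini [3] proved that for $q>n$ a digraph has min-rank $n-1$ over $\mathbb F_q$ if and only if $\tau(G)=1$, where $\tau(G)$ is the least size of a feedback vertex set. A theorem of Ong [14] gives this for all $q$. For digraphs, the case $n-2$ is listed as unknown in [3]. The bound $\operatorname{minrk}(G)\ge n-\tau(G)$, on which these results rest, is no longer tight when $\tau(G)=3$.

For general $k$, the circuit-packing bound [5], [7] and the theorem of Reed, Robertson, Seymour and Thomas [19] show that a digraph of min-rank $n-k$ has $\tau(G)$ bounded in terms of $k$. The bound is now known to be polynomial [4], but this is only a necessary condition. Haviv [9] reduced the question of whether an undirected graph has min-rank at most $n-k$ to graphs on $O(k)$ vertices, and asked about digraphs. Perles and Weinstein [16] treat instances of small treewidth. For the related problem of linear network coding with $k$ source–sink pairs over a fixed finite field, Iwama *et al.* [10] gave an algorithm that is polynomial for each fixed $k$.

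In this paper we give a necessary and sufficient condition for every $k$. Eliminating the vertices outside a feedback vertex set $Z$, in the sense of Gadouleau, Richard and Fanchon [8], gives a digraph $G_Z$ with
$$\operatorname{minrk}(G)\ \ge\ n-|Z|+\operatorname{minrk}(G_Z).$$
We prove that if $G$ has min-rank $n-k$ over some field, then one set $Z$, of size bounded in terms of $k$, gives equality over all fields at once. So the digraphs of min-rank at least $n-k$ are exactly those that reduce to a member of a finite list. As a consequence, over each finite field the directed problem is fixed-parameter tractable in $k$. All our results concern scalar linear codes.

Section II collects the graph-theoretic results that we use. In Section III we pass from index coding to acyclic networks. Section IV shows that a large network of bounded out-degree has a region in which any linear operation can be performed. In Section V we find arcs that can be deleted without loss. Section VI combines the two and gives the characterization.

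## II. Preliminaries

Throughout, $\mathbb F$ is an arbitrary field and $[n]=\{1,\dots,n\}$. Digraphs are finite unless stated otherwise, and $e$ denotes the number of arcs. Paths and circuits are directed, a single vertex is a path, and *disjoint* means vertex-disjoint. A *feedback vertex set* is a set of vertices meeting every circuit. We write $\tau(G)$ for the least size of such a set and $\nu(G)$ for the greatest number of disjoint circuits. A set of vertices is *initial* if it contains all in-neighbours of its members.

Besides Menger's theorem we use three known results.

**Theorem II.1** ([19]; see [4] for a polynomial bound). *There is a computable non-decreasing function $\rho$ with $\tau(G)\le\rho(\nu(G))$ for every digraph $G$.*

**Theorem II.2** (Pym [18]). *Let $\mathcal P$ and $\mathcal Q$ each be a family of disjoint paths from $A$ to $B$. Then there is a family of disjoint paths from $A$ to $B$ whose first vertices include those of $\mathcal P$ and whose last vertices include those of $\mathcal Q$.*

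In a digraph with parallel arcs allowed, an *$(s,t)$-cut* is a set of arcs meeting every path from $s$ to $t$. Its *shore* is the set of vertices still reachable from $s$ after the cut is deleted. A minimal cut is *important* if no cut of the same or smaller size has a shore strictly containing its shore.

**Theorem II.3** (see [6, Chapter 8]). *The shore of any $(s,t)$-cut of size at most $c$ is contained in the shore of an important cut of size at most $c$. There are at most $4^c$ important cuts of size at most $c$, and they can be listed in time $O(4^cc(n+e))$.*

Every constant introduced below is computable from its stated arguments and is independent of $\mathbb F$.

## III. Index coding and networks

Side information digraphs have no loops, but their reductions may have loops. We therefore allow them in the next definition.

**Definition III.1.** Let $G$ be a digraph of order $n$. A matrix *fits* $G$ if it has the form $I-A$, where $A_{ij}=0$ whenever $(i,j)$ is not an arc. The *min-rank* $\operatorname{minrk}_{\mathbb F}(G)$ is the least rank of a matrix over $\mathbb F$ that fits $G$. We put
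$$\sigma_{\mathbb F}(G)=n-\operatorname{minrk}_{\mathbb F}(G).$$

Thus $\sigma_{\mathbb F}(G)$ is the number of transmissions saved by an optimal scalar linear code. The circuit-packing bound states that $\sigma_{\mathbb F}(G)\ge\nu(G)$.

**Definition III.2** ([8]). Let $X$ induce an acyclic subgraph of $G$. The digraph $G/X$, obtained by *eliminating* $X$, has vertex set $V(G)\setminus X$. It has an arc $(a,b)$ whenever $G$ has a walk of positive length from $a$ to $b$ with all interior vertices in $X$. For a feedback vertex set $Z$ we write $G_Z=G/(V(G)\setminus Z)$.

Vertices may be eliminated one at a time, in any order. The arc contraction used in [3] is the elimination of a vertex of out-degree one.

We now recall the transfer matrices of Koetter and Médard [11].

**Definition III.3.** An *$r$-network* is an acyclic digraph $D$ with $2r\ge2$ distinct *terminals*: *sources* $s_1,\dots,s_r$, which have no in-coming arcs, and *sinks* $t_1,\dots,t_r$, which have no out-going arcs. The other vertices are *inner*.

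A *weighting* assigns a weight $x_{ab}\in\mathbb F$ to each arc. Let $\gamma(a,b)$ be the sum, over all paths from $a$ to $b$, of the product of the weights on the path. The *transfer matrix* of the weighting is $T=(\gamma(s_i,t_j))_{i,j}$. We write $\mathcal T_{\mathbb F}(D)$, or $\mathcal T(D)$, for the set of all transfer matrices.

A weighting gives each vertex $w$ a column vector $p(w)=(\gamma(s_i,w))_i$ and a row vector $u(w)=(\gamma(w,t_j))_j$. These are unit vectors at the sources and at the sinks respectively. Elsewhere they are determined by
$$p(w)=\sum_a x_{aw}\,p(a),\qquad u(w)=\sum_b x_{wb}\,u(b). \tag{1}$$

Let $K$ be an initial set containing no sink, and let $\overline K$ be its union with the sources. An *exit* of $K$ is an arc leaving $\overline K$. Each path from a source to a sink uses exactly one exit, so
$$T=\sum_{(a,b)\text{ an exit}}x_{ab}\,p(a)\,u(b). \tag{2}$$
Here $p(a)$ depends only on the arcs inside $\overline K$, and $u(b)$ only on the arcs of $D-\overline K$.

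Call an exit *active* if its weight is non-zero. The matrices $p(a)u(b)$ lie in a space of dimension $r^2$. Hence we can change the weights of the exits, keeping $T$, so that at most $r^2$ exits are active and $u\neq0$ at their heads. We call such a weighting *lean* at $K$.

For a set $X$ of inner vertices, let $D^X$ be obtained by replacing each vertex of $X$ by $r$ copies. Each arc $(a,b)$ is replaced by arcs from all copies of $a$ to all copies of $b$, a vertex outside $X$ being its own only copy.

**Lemma III.4.** $\mathcal T(D)\subseteq\mathcal T(D^X)=\mathcal T(D/X)$.

*Proof.* The inclusion holds because $D$ is a subgraph of $D^X$.

By (1), the maps $p$ that arise from weightings are exactly the labellings with the prescribed unit vectors at the sources and with every other label in the span of the labels of its in-neighbours. The columns of $T$ are the labels of the sinks. Such a labelling of $D^X$ restricts to one of $D/X$.

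Conversely, take such a labelling of $D/X$. For $w\in X$, consider the labels of the vertices outside $X$ that reach $w$ by a path with interior in $X$. They span a space of dimension at most $r$, and we label the copies of $w$ by a spanning set of it. This gives a labelling of $D^X$ of the required kind. ∎

Let $S\ne\emptyset$ be a feedback vertex set of $G$. Split each vertex of $S$ into a source, which takes its out-going arcs, and a sink, which takes its in-coming arcs. This gives an $|S|$-network $D(G,S)$.

**Lemma III.5.** *The number $\sigma_{\mathbb F}(G)$ is the greatest nullity of $I-T$ for $T\in\mathcal T_{\mathbb F}(D(G,S))$. Moreover $\sigma_{\mathbb F}(G)\le\sigma_{\mathbb F}(G_Z)$ for every feedback vertex set $Z$.*

*Proof.* Let $I-A$ fit $G$, and read $A$ as a weighting. The block of $A$ indexed by the vertices outside $S$ is nilpotent, so the corresponding block of $I-A$ is invertible. Its Schur complement is $I-T$, which has the same nullity as $I-A$.

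For $Z\supseteq S$ we have
$$D(G_Z,S)=D(G,S)/(V(G)\setminus Z). \tag{3}$$
Taking $S=Z$, the second claim follows from Lemma III.4. If $Z$ is empty, both sides of that claim are zero. ∎

The second claim is the linear form of [8, Proposition 8].

## IV. Mixing sets

**Definition IV.1.** A *mixing set with $m$ layers* in an $r$-network is an initial set $K$ containing no sink, partitioned into non-empty *layers* $K_1,\dots,K_m$, such that:

1. every source in $K$ lies in $K_1$, and every arc inside $K$ with tail in $K_i$ has its head in $K_i\cup K_{i+1}$;
2. every vertex of $K_i$ reaches every vertex of $K_{i+2}$;
3. if $\lambda\le r$ and for some $i$ there are $\lambda$ disjoint paths from $K_i$ to $K_{i+2}$, then there are $\lambda$ disjoint paths from $K_1$ to $K_m$.

A path from $K_i$ to $K_j$ stays within the layers $K_i,\dots,K_j$ and meets each of them.

**Lemma IV.2.** *There is a number $M=M(r,\Delta,m)$ with the following property. Let $D$ be an $r$-network with at least $M$ vertices that are not sinks. Suppose that all out-degrees are at most $\Delta$ and that every inner vertex has an in-neighbour. Order $D$ topologically, with the sources first and the sinks last. Then the first $M$ vertices contain a mixing set with $m$ layers.*

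*Proof.* The conclusion depends only on the digraph induced on the first $M$ vertices, so it can be checked for any given $M$. Suppose that it fails for all $M$. By König's lemma there is then a digraph on $\{1,2,\dots\}$ with no finite mixing set with $m$ layers, in which arcs are increasing, out-degrees are at most $\Delta$, and only the sources $1,\dots,r$ have no in-neighbour.

For each $j$, only finitely many vertices are at distance $j$ from the set of sources. Every infinite initial set contains one of them, since it contains a more distant vertex together with a shortest path to it. So the intersection of a chain of infinite initial sets is infinite. By Zorn's lemma there is a minimal infinite initial set $I$.

For $w\in I$, the vertices of $I$ that $w$ does not reach form a proper initial subset of $I$, which is therefore finite. Hence we can divide $I$ into consecutive non-empty finite intervals $I_1,I_2,\dots$ as follows. The interval $I_1$ contains the sources in $I$. For each $w\in I_i$, the set $I_1\cup\dots\cup I_{i+1}$ contains all out-neighbours of $w$ in $I$ and all vertices of $I$ that $w$ does not reach. Conditions 1 and 2 hold for these intervals, and they still hold if consecutive intervals are merged.

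For $i<j$, let $\lambda(i,j)$ be the minimum of $r$ and the greatest number of disjoint paths from $I_i$ to $I_j$. It cannot increase when $[i,j]$ is enlarged. So $\min_{j>i}\lambda(i,j)$ is non-decreasing in $i$, and it has a constant value $\lambda_0$ from some index $i_1$ onwards.

Choose $i_1<i_2<\dots<i_m$ with $\lambda(i_l,i_{l+1})=\lambda_0$, and put $i_0=0$. Let $K_l$ be the union of the $I_i$ with $i_{l-1}<i\le i_l$. If there are $\lambda\le r$ disjoint paths from $K_l$ to $K_{l+2}$, then
$$\lambda\le\lambda(i_l,i_{l+1})=\lambda_0\le\lambda(i_1,i_m).$$
So condition 3 also holds, a contradiction. ∎

Fix a mixing set $K$. For $\alpha<\beta$, let $D[\alpha,\beta]$ be the digraph induced on $K_\alpha\cup\dots\cup K_\beta$, without the arcs inside $K_\alpha$ and those inside $K_\beta$. An *$(\alpha,\beta)$-linkage* is a family of disjoint paths of $D[\alpha,\beta]$ from $K_\alpha$ to $K_\beta$.

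**Lemma IV.3.** *Let $\alpha+3r<\alpha'\le\beta'<\beta-3r$. Let $A$ be the set of first vertices of an $(\alpha,\alpha')$-linkage and $A'$ the set of last vertices of a $(\beta',\beta)$-linkage, with $|A|,|A'|\le r$. Then some $(\alpha,\beta)$-linkage of at most $2r$ paths contains $A\cup A'$.*

*Proof.* By condition 3 there is an $(\alpha,\beta)$-linkage of $|A|$ paths. Let $C$ be a set of fewer than $|A|$ vertices. It misses a path $R'$ of this linkage and a path $R$ of the given linkage from $A$. It also misses three consecutive layers among $K_{\alpha+1},\dots,K_{\alpha+3r}$. By condition 2 we can pass from $R$ to $R'$ within those layers.

So $C$ does not separate $A$ from $K_\beta$ in $D[\alpha,\beta]$, and by Menger's theorem some $(\alpha,\beta)$-linkage contains $A$. Symmetrically, one contains $A'$. Apply Theorem II.2 and discard the paths that miss $A\cup A'$. ∎

Take an $(\alpha,\beta)$-linkage of $\lambda\le2r$ paths, which we call *wires*. The *default weights* on $D[\alpha,\beta]$ are $1$ on the wires and $0$ elsewhere. For $\alpha\le i<\beta$, each wire has exactly one arc $(a,b)$ from $K_i$ to $K_{i+1}$, and we say that it *carries* $x_{ab}p(a)$ there. The list of these $\lambda$ vectors is the *state at $i$*. In what follows, arcs from $K_i$ to $K_{i+1}$ that are not on wires have weight zero whenever we speak of the state at $i$.

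**Lemma IV.4.** *There is a number $\ell=\ell(r)$ such that, if $\alpha\le i<\beta-\ell$, any $\lambda\times\lambda$ matrix can be made the map from the state at $i$ to the state at $i+\ell$. Only arcs with tails in $K_{i+1},\dots,K_{i+\ell}$ need depart from their default weights.*

*Proof.* Divide these layers into consecutive triples. A *bridge* in a triple is a path inside it that goes from one wire to another and has no interior vertex on a wire. By condition 2, the bridges of a triple define a strongly connected digraph on the set of wires. If $\ell$ is large, then as many triples as we wish define the same digraph $\Gamma$.

Give one arc of a bridge the weight $\delta$ and its other arcs the weight $1$. This adds $\delta$ times the vector on one wire to the vector on the other. So each of the chosen triples can perform any elementary matrix $E_{ab}(\delta)$ that corresponds to an arc of $\Gamma$.

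For distinct $a,b,c$, the commutator of $E_{ab}(\delta)$ and $E_{bc}(1)$ is $E_{ac}(\delta)$. As $\Gamma$ is strongly connected, every $E_{ab}(\delta)$ can be performed in a bounded number of triples. A diagonal matrix is performed by scaling the arcs of the wires between two triples. By row and column reduction, every matrix is a product of one diagonal matrix and a number of matrices $E_{ab}(\delta)$ that is bounded in terms of $\lambda$. ∎

The next lemma shows that the extra copies of a suitable vertex are of no use, provided that the active exits near it have substitutes. Put
$$N=N(r)=r(r^2+1)(r+1)^2 .$$
In $D^{\{v\}}$, a set that contains $v$ is understood to contain all its copies.

**Lemma IV.5.** *There is a number $m=m(r,\Delta)$ with the following property. Let $K$ be a mixing set with $m$ layers. For each $W\subseteq K$, let $E(W)$ be a set of at most $\Delta$ exits with tails in $W$. Then we can choose sets $K\supseteq W_0\supseteq\dots\supseteq W_N$ and an inner vertex $v\in W_N$, independently of $\mathbb F$, so that the following holds.*

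*Let a weighting of $D^{\{v\}}$ be lean at $K$ and have transfer matrix $T$. Suppose that*

$(*)$ *for every $j$ and every active exit $(a,b)$ with $a\in W_j$, the vector $u(b)$ lies in the span of the vectors $u$ at the heads of $E(W_j)$.*

*Then $T$ is the transfer matrix of a weighting of $D$ in which some inner vertex has at most one in-coming arc of non-zero weight.*

*Proof.* Put $L=\ell+3r+3$, $\alpha_0=1$ and $\beta_0=m$. Given $\alpha_j<\beta_j$, let $W_j$ be the union of the layers strictly between them. Mark $\alpha_j$, $\beta_j$ and the indices of the layers that contain tails of $E(W_j)$. Choose a longest subinterval $[\alpha_{j+1},\beta_{j+1}]$ of $[\alpha_j,\beta_j]$ at distance at least $L$ from all these marks. Its length is at least $(\beta_j-\alpha_j)/(\Delta+1)-2L$. So if $m$ is large enough, we reach a non-empty $W_N$. Take any $v\in W_N$.

*Choosing a window.* Consider a weighting as in the statement. Let $n_j$ be the number of active exits with tails in $W_j$, and put
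$$V_j=\langle p(w):w\in K_{\alpha_j}\rangle,\qquad U_j=\langle u(w):w\in K_{\beta_j}\rangle .$$
Clearly $n_{j+1}\le n_j$. By (1), $p(w)\in V_j$ for all $w\in W_j$, so $V_{j+1}\subseteq V_j$. If $n_{j+1}=n_j$, then no active exit has its tail in the layers $\beta_{j+1},\dots,\beta_j-1$, and so $U_{j+1}\subseteq U_j$.

The triples $(n_j,\dim V_j,\dim U_j)$ are therefore lexicographically non-increasing. They take at most $N/r$ values, so they are equal for $r+1$ consecutive indices $j,\dots,j+r$. Write $\alpha,\beta,V,U$ for $\alpha_j,\beta_j,V_j,U_j$, and write $\alpha',\beta'$ for $\alpha_{j+1},\beta_{j+1}$.

*Choosing the wires.* Let $p(K_\alpha)$ be the matrix whose columns are the $p(w)$ with $w\in K_\alpha$. Then $p(K_{\alpha'})=p(K_\alpha)\Phi$, where the entries of $\Phi$ are sums over paths that meet $K_\alpha$ only in their first vertex. The product has rank $\dim V$. By the Cauchy–Binet formula there is a set $A\subseteq K_\alpha$ such that $p(A)$ is a basis of $V$ and the rows of $\Phi$ indexed by $A$ are independent.

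Suppose that $C$ separates $A$ from $K_{\alpha'}$ in $D[\alpha,\alpha']$. Splitting each path at its first vertex in $C$ shows that those rows have rank at most $|C|$. Hence $|C|\ge|A|$, and $A$ is the set of first vertices of an $(\alpha,\alpha')$-linkage.

No active exit has its tail in the layers $\beta',\dots,\beta-1$, so the same argument applies to $u$. It gives a $(\beta',\beta)$-linkage whose set $A'$ of last vertices has $u(A')$ a basis of $U$. Take as wires the linkage given by Lemma IV.3.

*Choosing the exits.* Let $U'$ be spanned by the vectors $u$ at the heads of the active exits with tails in $W_j$. All these tails lie in $W_{j+r}$. By $(*)$, for each $i\in[r]$ the vectors at the heads of $E(W_{j+i})$ span a space containing $U'$.

For $i=1,2,\dots$ choose $(a_i,b_i)\in E(W_{j+i})$ with $u(b_i)$ outside the span of the earlier choices, and stop once the $u(b_i)$ span a space containing $U'$. This takes at most $r$ steps. The layers of the $a_i$ are at distance at least $L$ from one another and from $\alpha$ and $\beta$.

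Apply (2) to the initial set $K_1\cup\dots\cup K_{\beta-1}$. Its exits with tails in $W_j$ either are exits of $K$ or end in $K_\beta$. Hence
$$T=T_1+\sum_i z_i\,u(b_i)+\sum_{w\in A'}z_w\,u(w) \tag{4}$$
for some $z_i,z_w\in V$, where $T_1$ is the contribution of its exits with tails outside $W_j$.

*The new weighting.* Return to $D$. Give $D[\alpha,\beta]$ the default weights, give weight zero to the exits of $K$ with tails in $W_j$, and keep all other weights. This preserves $T_1$, the $u(b_i)$, and $u$ on $K_\beta$. The state at $\alpha$ spans $V$.

Treat the $a_i$ with $z_i\ne0$ in the order of their layers. Let $a_i\in K_l$. Take a path to $a_i$ from a vertex of $K_{l-2}$ on a wire. Keep only the part that starts at its last vertex on a wire, say the wire $R$. By Lemma IV.4, we can use the $\ell$ layers before $K_{l-2}$ to apply an invertible matrix after which $R$ carries $z_i$. Give weight $1$ to the path and to the exit $(a_i,b_i)$. This exit now contributes $z_iu(b_i)$, and the state still spans $V$.

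Finally, use the $\ell$ layers before $K_\beta$ to make the wire that ends at $w\in A'$ carry $z_w$, and to make the other wires carry zero. By the choice of $L$, these steps use disjoint sets of layers, all after $K_{\alpha+1}$. By (4) the new transfer matrix is $T$. Every vertex of $K_{\alpha+1}$ is inner and has at most one in-coming arc of non-zero weight. ∎

As a first application, a minimal solution branches only a bounded number of times. For multicast, a bound of this kind is due to Langberg, Sprintson and Bruck [12].

**Lemma IV.6.** *There is a number $d(r)$ such that every $T\in\mathcal T(D)$ is the transfer matrix of a nowhere-zero weighting of a subnetwork $H$ with the following properties. Every inner vertex of $H$ has an in-coming and an out-going arc, and the number of arcs of $H$ exceeds the number of its inner vertices by at most $d(r)$.*

*Proof.* Let $H$ be a minimal subnetwork, with the same terminals, such that $T\in\mathcal T(H)$. Its inner vertices have arcs in both directions. Also $H$ is *tight*, meaning that it realizes $T$ and does so only by nowhere-zero weightings.

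Suppose that an inner vertex $w$ has a single in-neighbour $a$. Then $a$ and $w$ have no common out-neighbour $b$, since otherwise we could add $x_{aw}x_{wb}$ to $x_{ab}$ and set $x_{wb}=0$. So eliminating $w$ lowers the numbers of vertices and of arcs by one each, and it preserves the other in-degrees. The new network realizes $T$. It is tight, because its weightings lift to $H$ with $x_{aw}=1$. Repeating this, we obtain a tight network $H'$ in which all inner vertices have in-degree at least two.

Since lean weightings exist, every initial set of $H'$ without sinks has at most $r^2$ exits. Applying this to the set of vertices that reach a given vertex, we see that all out-degrees are at most $r^2$.

Put $M=M(r,r^2,m(r,r^2))$, and suppose that $H'$ has at least $M$ vertices that are not sinks. Apply Lemmas IV.2 and IV.5, taking for $E(W)$ all exits with tails in $W$. A weighting of $H'$ extends by zero to the extra copies of $v$, and $(*)$ holds trivially. We obtain a weighting that realizes $T$ and has a zero weight, a contradiction. So $H'$ has fewer than $r^2M$ arcs, and $d(r)=r^2M$ suffices. ∎

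## V. Redundant arcs

We now give a combinatorial condition under which $(*)$ can be arranged.

**Definition V.1.** A set $Y$ of vertices of a network *$c$-covers* a vertex $b$ if the following holds for every set $C$ of at most $c$ vertices: if some path from $b$ to a sink avoids $C$, then some path from $Y$ to a sink avoids $C$.

A set covers its own members, and covering is transitive. The next lemma is a form of the anti-isolation lemma (see [17]), with its usual proof.

**Lemma V.2.** *In any set $Y$ of more than $(c+1)4^{c+1}$ vertices, some $y$ is $c$-covered by $Y\setminus\{y\}$. For fixed $c$, such a vertex can be found in linear time.*

*Proof.* Build an auxiliary digraph with an arc $w^-\to w^+$ for each vertex $w$, and with $c+2$ parallel arcs $b^+\to a^-$ for each arc $(a,b)$. Add a vertex $s$ with $c+2$ parallel arcs to each $t_j^-$. Add a vertex $t$ with one arc $y^+\to t$ for each $y\in Y$.

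Suppose that $C$ shows that $y$ is not covered by $Y\setminus\{y\}$. The arcs $w^-\to w^+$ with $w\in C$, together with $y^+\to t$, form an $(s,t)$-cut whose shore contains $y^+$. By Theorem II.3, the arc $y^+\to t$ lies in an important cut of size at most $c+1$. At most $(c+1)4^{c+1}$ arcs lie in such cuts. List them, and choose a $y$ whose arc is not listed. ∎

Covering will provide many disjoint paths, but these may cross the paths that a solution already uses. We first simplify the crossings.

**Lemma V.3.** *Suppose that an acyclic digraph contains at most $g$ disjoint paths, called strands, and a family $\mathcal R$ of $\Lambda$ disjoint paths. Put $s=2g\cdot g!$. The strands can be rerouted, each keeping its ends and all remaining disjoint, and then divided into at most $s$ disjoint subpaths, called segments, so that the following holds.*

*There are at least $\Lambda/(2sg+1)$ disjoint paths, each with the same ends as a member of $\mathcal R$, and each meeting every segment in a common subpath or not at all.*

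*Proof.* Call an arc of a strand *private* if it lies on no member of $\mathcal R$. Choose the strands, with the given ends, to have as few private arcs as possible. Work in the union of the strands and $\mathcal R$, and fix a topological order.

For an interval $J$ of this order, consider the first and the last vertex in $J$ of each strand that meets $J$. Call $J$ *reducible* if these first vertices can be joined to these last vertices, in some order, by disjoint paths inside $J$ that all avoid some private arc lying inside $J$. Such a rerouting defines a permutation of the strands, fixing those that miss $J$.

Suppose that there are $g!$ disjoint reducible intervals. Then two of the $g!+1$ partial products of their permutations agree, so some consecutive run of the permutations has product the identity. Rerouting in those intervals preserves the ends of every strand and lowers the number of private arcs, which is impossible.

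Now repeatedly remove a shortest reducible interval from the beginning of the remaining order, and split off its last vertex. This partitions the order into at most $2\cdot g!$ intervals, none of them reducible. The segments are the non-empty intersections of the strands with these intervals.

If $R\in\mathcal R$ meets a segment $Q$, its *hull* on $Q$ is the subpath of $Q$ between the first and the last vertex of $R$ on $Q$. We claim that a private arc of $Q$ lies in fewer than $g$ hulls.

Let $J$ be the interval containing $Q$, and suppose that $J$ contains $g'$ segments. Delete the private arc. Since $J$ is not reducible, some set $C$ of fewer than $g'$ vertices now separates, inside $J$, the first vertices of these segments from their last vertices. The set $C$ meets the other $g'-1$ segments, so it misses $Q$. If the hull of $R$ contains the deleted arc, then $R$ joins the two parts of $Q$ inside $J$, and so $R$ meets $C$. This proves the claim.

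If two hulls on $Q$ intersect, then one of them contains the arc of $Q$ that enters the first vertex of the other, and this arc is private. Join two members of $\mathcal R$ when their hulls intersect on some segment. By the claim, the resulting graph has at most $sg\Lambda$ edges, so it has an independent set of size at least $\Lambda/(2sg+1)$.

Modify each path $R$ of this set as follows. Follow $R$ until it meets a segment, go along that segment to the last vertex of $R$ on it, and continue in the same way. Each new path lies in the union of $R$ and its hulls. So the new paths are disjoint, and they meet the segments as required. ∎

**Lemma V.4.** *For $h\ge r$ there is a number $c(h)$ with the following property. Take a weighted $r$-network and an initial set $K$ without sinks. Let $B$ and $Y$ be sets of vertices outside $\overline K$, where $|B|\le h$ and $u\ne0$ on $B$. Let $b\in B$ be $c(h)$-covered by $Y$, and let $\psi$ be a column vector with $u(b)\psi\ne0$.*

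*Then we can change the weights in $D-\overline K$, keeping $u$ on $B$, so that $u(y)\psi\ne0$ for some $y\in Y$.*

*Proof.* We work in $D-\overline K$. For each vertex of $B$, add a new source joined to it by an arc of weight $1$. Add isolated terminals to obtain an $h$-network. Replace the weighting by the one from Lemma IV.6, which is supported on a subnetwork $H$.

Multiplying the out-going weights of an inner vertex by $\mu\neq0$, and its in-coming weights by $\mu^{-1}$, scales its vector $u$ and changes no other. By such rescalings we may assume that the new arcs still have weight $1$. So $u$ is unchanged on $B$, and we discard the new terminals.

Let $X$ consist of $B$, the sinks, and the inner vertices of in-degree or out-degree greater than one in $H$. Then $H-X$ is a union of disjoint paths, which we take as strands. Each strand is entered by one arc from $X$ and left by one arc to $X$. Counting degrees shows that $|X|\le2d(h)+2h$ and that there are at most $d(h)+|X|$ strands. Both numbers are at most $g=3d(h)+2h$. After further rescaling, the arc of $H$ leaving each vertex of a strand has weight $1$. So $u$ is constant on each strand and takes at most $g$ values on $H$.

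Let $S=\{w:u(w)\psi\ne0\}$. We may assume that $Y$ misses $S$. By (1), some path from $b$ to a sink lies inside $S$. Let $\Lambda$ be large in terms of $g$, and put $c(h)=\Lambda+g$.

We claim that there are $\Lambda$ disjoint paths that avoid $X\cup S$, start in $Y$, and end at in-neighbours of $S$. Otherwise a set of fewer than $\Lambda$ vertices outside $X\cup S$ meets all such paths. Its union with $X\setminus S$ meets every path from $Y$ to a sink and misses $S$. This contradicts the covering of $b$.

Keep at least $\Lambda/g$ of these paths that lead into vertices of $S$ with the same vector $u=z$. Apply Lemma V.3 to them and to the strands outside $S$, in the digraph obtained by deleting $X\cup S$. Move the weight $1$ from the old strands to the rerouted ones, which preserves $u$ on $X\cup S$. Discard the at most $s$ paths that use an arc of a strand between two segments.

If $\Lambda$ is large enough, some $s+1$ of the remaining paths meet the same segments $Q_1,\dots,Q_t$ in the same order, where $t\le s$. Call this family $\mathcal R_t$, and extend each member by its arc into $S$. Give weight $1$ to every arc of these paths whose tail is on no strand. It remains to weight the arcs by which the paths leave the segments.

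We do this for $j=t,t-1,\dots,1$. At stage $j$ we have a family $\mathcal R_j$ of more than $j$ paths and a vector $z_j$ with $z_j\psi\ne0$. On each member of $\mathcal R_j$, the vertex just after $Q_j$ has $u=z_j$. Initially $z_t=z$.

Let $y_j$ be the original value of $u$ on the strand containing $Q_j$, so that $y_j\psi=0$. Order the members of $\mathcal R_j$ along $Q_j$. Give weight $-1$ to the arc by which the first leaves $Q_j$, and weight $1$ to the arc by which the last leaves it. The other paths leave $Q_j$ by arcs of weight $0$.

The two contributions cancel, so $u=y_j$ at the first vertex of $Q_j$, as before. On the other hand, $u=y_j+z_j$ wherever a member of $\mathcal R_j$ other than the first meets $Q_j$. Let $\mathcal R_{j-1}$ consist of these members, and put $z_{j-1}=y_j+z_j$.

The values just described, propagated backwards along the arcs of weight $1$ off the strands, satisfy (1) at every vertex. By acyclicity they are the true values of $u$. In particular $u$ is unchanged on $X$, which contains $B$. The first vertex $y\in Y$ of a member of $\mathcal R_0$ has $u(y)\psi=z_0\psi=z\psi\ne0$. ∎

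From now on, for $r$-networks we put
$$h=r^2+(N+1)r,\qquad c=c(h),\qquad \Delta=(c+1)4^{c+1},$$
and *covers* means $c$-covers.

**Lemma V.5.** *Let a weighting be lean at $K$, and let $Y_0,\dots,Y_N$ be sets of vertices outside $\overline K$. We can change the weights in $D-\overline K$, keeping $u$ at the heads of the active exits and hence keeping $T$, so that*
$$u(b)\in\langle u(y):y\in Y_j\rangle$$
*whenever $b$ is the head of an active exit and $Y_j$ covers $b$.*

*Proof.* Among the weightings allowed, choose one that maximizes $\sum_j\dim\langle u(Y_j)\rangle$. Let $B$ consist of the heads of the active exits and, for each $j$, of vertices of $Y_j$ whose vectors form a basis of $\langle u(Y_j)\rangle$. Then $|B|\le h$.

If the conclusion fails for $b$ and $j$, some $\psi$ annihilates $u(Y_j)$ but not $u(b)$. Lemma V.4 then raises the $j$th dimension and lowers none of the others, a contradiction. ∎

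**Lemma V.6.** *Let $(a,b)$ be an arc such that the other out-neighbours of $a$ cover $b$, and let $D'$ be obtained by deleting this arc. Then $\mathcal T(D'/X)=\mathcal T(D/X)$ for every set $X$ of inner vertices.*

*Proof.* Let $Y$ be the set of the other out-neighbours of $a$.

First let $X=\emptyset$. Let $K$ be the set of vertices that reach $a$, so that all arcs leaving $a$ are exits. Take a lean weighting that realizes a given $T$. If $(a,b)$ is active, Lemma V.5 with every $Y_j=Y$ lets us assume that $u(b)\in\langle u(Y)\rangle$. By (2), the contribution of $(a,b)$ can then be moved to the arcs from $a$ to $Y$.

In general, we claim that in $D^X$ the copies of $Y$ cover each copy of $b$. Given $C$, let $C_0$ be the set of vertices of $D$ all of whose copies lie in $C$. A path that avoids $C$ projects to a path that avoids $C_0$, and a path that avoids $C_0$ lifts to a path that avoids $C$. Since $|C_0|\le|C|$, the claim follows.

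By acyclicity, none of the paths concerned uses a copy of $(a,b)$. So the first case lets us delete these copies one at a time. Now apply Lemma III.4. ∎

## VI. On directed graphs with min-rank $k$ less than the order

**Theorem VI.1.** *There is a computable function $f_0$ with the following property. Every $r$-network $D$ has a set $X$ of inner vertices such that $D/X$ has at most $f_0(r)$ vertices and*
$$\mathcal T_{\mathbb F}(D/X)=\mathcal T_{\mathbb F}(D)\quad\text{for every field }\mathbb F .$$
*For fixed $r$, the set $X$ can be found in time $O((n+e)^2)$, where $n$ is the order of $D$.*

*Proof.* Put $m=m(r,\Delta)$ and $M=M(r,\Delta,m)$. Repeatedly perform the first of the following steps that applies.

1. If an inner vertex has no in-neighbour, eliminate it.
2. If a vertex has out-degree greater than $\Delta$, use Lemma V.2 to find an arc as in Lemma V.6, and delete it.
3. If at least $M$ vertices are not sinks, find a mixing set $K$ with $m$ layers by Lemma IV.2. For each $W\subseteq K$, use Lemma V.2 repeatedly to choose a set $E(W)$ of at most $\Delta$ exits with tails in $W$ whose heads cover the heads of all exits with tails in $W$. Eliminate the vertex $v$ given by Lemma IV.5.

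None of these steps refers to a field. We check that each preserves $\mathcal T_{\mathbb F}$. In step 1 the vertex always has $p=0$. Step 2 is covered by Lemma V.6.

For step 3, let $D'$ be the current network, and let $T\in\mathcal T(D'/\{v\})$. By Lemma III.4, $T$ is realized by a weighting of $(D')^{\{v\}}$, which we may take to be lean at $K$. Covering among the vertices outside $\overline K$ is the same in this network as in $D'$. Apply Lemma V.5, taking for $Y_j$ the heads of $E(W_j)$. The resulting weighting satisfies $(*)$, so $T\in\mathcal T(D')$ by Lemma IV.5. The opposite inclusion is in Lemma III.4.

The process ends with fewer than $M+r$ vertices, and we put $f_0(r)=M+r$. It remains to account for the deleted arcs. At any stage, let $D'$ be the current network and $X$ the set of vertices eliminated so far. We claim that
$$\mathcal T(D'/X')=\mathcal T(D/(X\cup X'))$$
for every set $X'$ of inner vertices of $D'$. This holds at the start, and an elimination clearly preserves it. The deletion of an arc preserves it by Lemma V.6. At the end, taking $X'=\emptyset$ gives $\mathcal T(D/X)=\mathcal T(D')=\mathcal T(D)$.

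In step 3 the vertex $v$ has in-degree less than $M$, so at most $M\Delta$ arcs are added. For fixed $r$ there are therefore $O(n+e)$ steps. Each takes time $O(n+e)$, since the search for $K$ involves only $M$ vertices. ∎

We can now prove our main result.

**Theorem VI.2.** *There is a computable function $f$ such that the following statements hold for every $k\ge0$, every digraph $G$ of order $n$ and every field $\mathbb F$.*

1. *We have $\operatorname{minrk}_{\mathbb F}(G)\ge n-k$ if and only if $G$ has a feedback vertex set $Z$ with $|Z|\le f(k)$ and $\operatorname{minrk}_{\mathbb F}(G_Z)\ge|Z|-k$.*
2. *In that case $Z$ can be chosen so that, for every field $\mathbb F'$,*
$$\operatorname{minrk}_{\mathbb F'}(G)=n-|Z|+\operatorname{minrk}_{\mathbb F'}(G_Z).$$
3. *We have $\operatorname{minrk}_{\mathbb F}(G)=n-k$ if and only if $k$ is the least value of $|Z|-\operatorname{minrk}_{\mathbb F}(G_Z)$ over the feedback vertex sets $Z$ of size at most $f(k)$.*

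*Proof.* Put $f_0(0)=0$ and $f(k)=\max_{r\le\rho(k)}f_0(r)$. If a set $Z$ as in statement 1 exists, then $\sigma_{\mathbb F}(G)\le k$ by Lemma III.5.

Conversely, let $\sigma_{\mathbb F}(G)\le k$. Then $\nu(G)\le k$, so by Theorem II.1 there is a feedback vertex set $S$ with $|S|\le\rho(k)$. If $S$ is empty, take $Z=\emptyset$. Otherwise apply Theorem VI.1 to $D(G,S)$, and put $Z=V(G)\setminus X$. Then $S\subseteq Z$ and $|Z|\le f(k)$.

By (3), the networks $D(G,S)$ and $D(G_Z,S)$ have the same transfer matrices over every field $\mathbb F'$. By Lemma III.5, $\sigma_{\mathbb F'}(G)=\sigma_{\mathbb F'}(G_Z)$. This proves statements 1 and 2.

Either side of statement 3 implies that $\sigma_{\mathbb F}(G)\le k$. In that case the least value is $\sigma_{\mathbb F}(G)$, by statement 2 and Lemma III.5. ∎

**Corollary VI.3.** *For every $k$ and $\mathbb F$ there is a finite list $\mathcal L_k(\mathbb F)$ of digraphs, each of order at most $f(k)$, with the following property. A digraph $G$ has $\operatorname{minrk}_{\mathbb F}(G)\ge n-k$ if and only if eliminating some acyclic set of vertices turns it into a member of $\mathcal L_k(\mathbb F)$.*

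*Proof.* Take the digraphs of order at most $f(k)$, with loops allowed, that satisfy $\sigma_{\mathbb F}\le k$. ∎

**Corollary VI.4.** *Whether $\operatorname{minrk}_{\mathbb F_q}(G)$ is less than, equal to or greater than $n-k$ can be decided in time $C(k,q)(n+e)^2$, for a computable function $C$.*

*Proof.* For fixed $k$, the algorithm of [13] takes linear time either to find a feedback vertex set of size at most $\rho(k)$ or to show that there is none. In the second case $\sigma_{\mathbb F_q}(G)\ge\nu(G)>k$. In the first case, compute $Z$ by Theorem VI.1, and examine the at most $q^{f(k)^2}$ matrices that fit $G_Z$. ∎

Although $Z$ does not depend on the field, the lists do, already for $k=2$.

**Example VI.5.** Let $G$ have vertex set $\mathbb Z_7$ and arcs $(i,i+1)$ and $(i,i+3)$. This is an instance based on the Fano plane, as in [3]. The circuits $(0,3,6)$ and $(1,2,5)$ are disjoint, and the translates of $\{0,1,2\}$ and of $\{0,3,5\}$ are feedback vertex sets. Hence $2\le\sigma_{\mathbb F}(G)\le3$.

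If $\sigma_{\mathbb F}(G)=3$, the kernel of an optimal matrix gives vectors $v_i$ that span $\mathbb F^3$ and satisfy $v_i\in\langle v_{i+1},v_{i+3}\rangle$. The vectors on any feedback vertex set span $\mathbb F^3$. Any two vertices lie in such a set of size three, so the $v_i$ are pairwise independent. They therefore form a Fano configuration, which forces characteristic two. In characteristic two the incidence matrix of the Fano plane fits $G$ and has rank $4$. So $G$ has min-rank $n-2$ exactly when the characteristic is not two.

**Remark VI.6.** For $k=1$ and finite fields, the results of [3] and [14] say that the bound $f(1)$ can be replaced by $1$. Our proof gives no comparable value, since the bound in Lemma IV.2 comes from a compactness argument. In particular, we have not written out the list $\mathcal L_2(\mathbb F)$, and the least possible growth of $f$ remains open.

The table summarizes the characterizations for digraphs.

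| Min-rank | Condition | Fields | Reference |
|---|---|---|---|
| $n$ | $G$ is acyclic | all | [1] |
| $n-1$ | $\tau(G)=1$ | $\mathbb F_q$ with $q>n$; all $\mathbb F_q$ | [3]; [14] |
| $n-k$ | the least $\sigma_{\mathbb F}(G_Z)$ over feedback vertex sets of size at most $f(k)$ is $k$ | all | Theorem VI.2 |
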